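# On frozen regularized Gauss-Newton methods with parameters in reverse order

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2010 Jin proved an oracle inequality for frozen regularized Gauss-Newton methods in Hilbert spaces, assuming that successive residual functions have bounded ratios, and asked whether this assumption can be dropped. We show that for his method it cannot: for standard monotone filters bounded below by a multiple of the Tikhonov filter, it is necessary for the inequality to hold with uniform constants. We then remove it by using the regularization parameters in increasing order and selecting an iterate a posteriori. The new method satisfies the oracle inequality for all standard monotone filters under a range invariance condition with constant $q<1$, provided that successive parameters differ by a factor of at most $r<q^{-2}$. No differentiability is needed. For geometric parameters the error bound decreases to the oracle level like $r^{-j/2}$ in the number $j$ of steps. Under the same nonlinearity condition, no deterministic method based on evaluations of the operator can guarantee a factor smaller than $q$ per evaluation.

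## 1. Introduction

We are concerned with ill-posed equations
$$F(x)=y, \tag{1.1}$$
where $F:D(F)\subset X\to Y$ acts between real Hilbert spaces. A solution $x^\dagger$ is to be approximated from an initial guess $x_0$ and from data $y^\delta$ with
$$\|y^\delta-y\|\le\delta, \tag{1.2}$$
where $\delta>0$ is known. We write $e_0:=x_0-x^\dagger$.

Frozen versions of the iteratively regularized Gauss-Newton method [1] use one bounded linear operator $A:X\to Y$, usually $F'(x_0)$, in all steps. Starting from $x_0^\delta=x_0$, they compute
$$x_{k+1}^\delta=x_0-g_{\alpha_k}(A^*A)A^*\big(F(x_k^\delta)-y^\delta-A(x_k^\delta-x_0)\big). \tag{1.3}$$
Here $\|A\|^2\le 1/2$, the filters $g_\alpha$ are piecewise continuous on $[0,1/2]$, and for some $r>1$
$$\alpha_k>0,\qquad 1\le\alpha_k/\alpha_{k+1}\le r,\qquad \alpha_k\to0. \tag{1.4}$$
Given $\tau>1$, Jin [8] stops (1.3) at the first index $k=k_\delta$ with
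$$\alpha_k^{1/2}\|(\alpha_kI+AA^*)^{-1/2}(F(x_k^\delta)-y^\delta)\|\le\tau\delta. \tag{1.5}$$
His analysis rests on three hypotheses, in which $r_\alpha(\lambda):=1-\lambda g_\alpha(\lambda)$.

**Assumption 1.1.** For $0<\alpha\le\beta\le\alpha_0$ and $\lambda\in[0,1/2]$ we have $0\le r_\alpha(\lambda)\le r_\beta(\lambda)\le1$ and $0\le g_\alpha(\lambda)\le c_1/\alpha$.

We fix $c_0\le\sqrt{c_1}$ with $g_\alpha(\lambda)\sqrt\lambda\le c_0/\sqrt\alpha$, and $\beta_0\in(0,1/2]$ with $r_{\alpha_0}\ge3/4$ on $[0,\beta_0]$.

**Assumption 1.2.** For some constant $c_2$ and all $k$, we have $r_{\alpha_k}\le c_2\,r_{\alpha_{k+1}}$ on $[0,1/2]$.

**Assumption 1.3.** $F$ is Fréchet differentiable on a ball about $x^\dagger$ of radius larger than $2(1+c_0/(\tau-1))\|e_0\|$. The operator $A=F'(x_0)$ satisfies $\|A\|^2\le\beta_0$, and on this ball $F'(x)=AR_x$ with $\|I-R_x\|\le K_0\|x-x_0\|$.

The error is compared with the oracle quantity
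$$\Phi(\delta):=\inf_{k\ge0}\Big\{\|r_{\alpha_k}(A^*A)e_0\|+\frac{\delta}{\sqrt{\alpha_k}}\Big\}.$$

**Theorem A** (Jin [8, Theorem 1.1]). *Under (1.4) and Assumptions 1.1–1.3 there are $\eta_0,C>0$, depending only on $c_1,c_2,r,\tau$, such that $K_0\|e_0\|\le\eta_0$ implies that (1.3), (1.5) is well defined and*
$$\|x_{k_\delta}^\delta-x^\dagger\|\le C\,\Phi(\delta). \tag{1.6}$$

Whether Assumption 1.2 can be dropped is left open in [8]. The assumption is a serious restriction. It excludes every filter whose residual function has a zero. For the Landweber filter it allows $1/\alpha_k$ to grow only linearly in $k$, so that polynomially many evaluations of $F$ are needed in general.

In this paper we show that the obstruction lies in the order of the parameters. When $\alpha_k$ decreases, the nonlinearity carries the large approximation errors of the early steps into the later ones. When $\alpha_k$ increases, the approximation errors increase too, so the earlier ones are harmless. What is carried along is then the propagated noise, and its variation from step to step is controlled by (1.4) for every filter.

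We replace Assumptions 1.2 and 1.3 by the following condition, which does not even require $F$ to be continuous away from $x^\dagger$.

**Assumption 1.4.** There are $q\in[0,1)$ and a closed ball $B\subset D(F)$ with center $x^\dagger$ and radius
$$\rho\ge\frac1{1-q}\Big(1+c_0\frac{1+q}{\tau-1}\Big)\|e_0\|$$
such that for each $x\in B$ there is $h(x)\in X$ with
$$F(x)-y=A\big(x-x^\dagger+h(x)\big),\qquad\|h(x)\|\le q\|x-x^\dagger\|. \tag{1.7}$$

The parameters have to satisfy
$$\kappa:=\sup_{k\ge0}\sum_{i=0}^\infty q^i\Big(\frac{\alpha_k}{\alpha_{k+i}}\Big)^{1/2}<\infty. \tag{1.8}$$
If $q\sqrt r<1$, then $\kappa\le(1-q\sqrt r)^{-1}$. If $\alpha_k/\alpha_{k+1}\to1$, then (1.8) holds for every $q<1$, so that one sequence serves for all unknown $q$.

To describe the method, define the *level* $\ell(x)$ of $x\in D(F)$ as the smallest $k\ge0$ for which both
$$\alpha_k^{1/2}\|(\alpha_kI+AA^*)^{-1/2}(F(x)-y^\delta)\|\le\tau\delta,\qquad \alpha_k^{1/2}\|r_{\alpha_k}(A^*A)(x-x_0)\|\le\tau\delta. \tag{1.9}$$
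The first test is (1.5). The second rejects elements dominated by amplified noise. We put $n:=\ell(x_0)$, $z_0:=x_0$, and
$$z_j:=x_0-g_{\alpha_{n-j}}(A^*A)A^*\big(F(z_{j-1})-y^\delta-A(z_{j-1}-x_0)\big),\qquad 1\le j\le n. \tag{1.10}$$
Finally, $\hat z_j$ denotes an element of smallest level among $z_0,\dots,z_j$, and the output is $\hat z_n$. Thus (1.5) now decides where the iteration starts. Computing $\hat z_j$ takes $j+1$ evaluations of $F$ and does not use $q$.

**Theorem 1.1.** *Let $\tau>1$, and let (1.4), Assumption 1.1, Assumption 1.4 and (1.8) hold. Then the method (1.9), (1.10) is well defined, and $n$ is at most the first $k$ with $(1+q)\|e_0\|\sqrt{\alpha_k}\le(\tau-1)\delta$. With a constant $C$ depending only on $c_1,r,\tau$,*
$$\|\hat z_n-x^\dagger\|\le\frac{C\kappa}{1-q}\,\Phi(\delta). \tag{1.11}$$
*If moreover $\alpha_k=\alpha_0r^{-k}$, then $n\le 2\ln(1/\delta)/\ln r+O(1)$ as $\delta\to0$, and*
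$$\|\hat z_j-x^\dagger\|\le\frac{C\kappa}{1-q}\Big(\Phi(\delta)+r^{-j/2}\|e_0\|\Big),\qquad 0\le j\le n. \tag{1.12}$$

Assumption 1.3 with small $K_0\|e_0\|$ implies Assumption 1.4 and (1.8); see Remark 2.1. So Theorem 1.1 covers the problems of Theorem A. It also admits a filter for which $\Phi$ is, up to a constant, no larger than for any filter allowed in Theorem A, and can be of strictly smaller order; see Example 2.1.

**Corollary 1.1.** *Let the hypotheses of Theorem 1.1 hold.*

(i) *If $e_0\in\mathcal N(A)^\perp$ and $r_\alpha(\lambda)\to0$ as $\alpha\to0$ for each $\lambda>0$, then $\hat z_n\to x^\dagger$ as $\delta\to0$.*

(ii) *Let $e_0=\varphi(A^*A)\omega$, where $\varphi\ge0$ is nondecreasing and $r_\alpha(\lambda)\varphi(\lambda)\le d\,\varphi(\alpha)$ for $\lambda\in[0,1/2]$ and $0<\alpha\le\alpha_0$. If $\bar\alpha\in(0,\alpha_0]$ satisfies $\sqrt{\bar\alpha}\,\varphi(\bar\alpha)\|\omega\|=\delta$, then*
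$$\|\hat z_n-x^\dagger\|\le\frac{C\kappa}{1-q}(1+d+\sqrt r)\,\varphi(\bar\alpha)\|\omega\|.$$
*If $\alpha_k=\alpha_0r^{-k}$, the same bound holds for each $\hat z_j$ with $r^{-j/2}\|e_0\|\le\varphi(\bar\alpha)\|\omega\|$.*

For $\varphi(\lambda)=\lambda^\nu$ this is the order $\delta^{2\nu/(1+2\nu)}$. For logarithmic $\varphi$ and geometric parameters, the bound is reached after $O(\ln\ln(1/\delta))$ steps.

The next result answers Jin's question and shows that the method had to be changed.

**Theorem 1.2.** *Let $\tau>1$, let (1.4) and Assumption 1.1 hold, and suppose that $g_\alpha(\lambda)\ge c_*/(\alpha+\lambda)$ for some $c_*>0$, all $0<\alpha\le\alpha_0$ and all $\lambda\in[0,1/2]$.*

(i) *The following statements are equivalent.*

- *There are $\eta_0,C>0$ such that (1.3), (1.5) satisfies (1.6) for all problems obeying Assumption 1.3 with $K_0\|e_0\|\le\eta_0$, all $\delta>0$, and all data with (1.2).*
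- *Assumption 1.2 holds with $[0,\beta_0]$ in place of $[0,1/2]$.*

(ii) *Let $\alpha_k=\alpha_0r^{-k}$ and $0<\eta\le1$. There is a problem obeying Assumption 1.3 with $K_0\|e_0\|=\eta$, in which $e_0$ is an eigenvector of $A^*A$ with positive eigenvalue, and there are $c>0$ and data $y^\delta$ with (1.2), such that the iterates (1.3) satisfy*
$$\inf_{k\ge0}\|x_k^\delta-x^\dagger\|\ge c\,\delta^\theta\quad(0<\delta\le1),\qquad\theta:=\frac{\ln(2/\eta)}{\ln(2\sqrt r/\eta)}<1.$$

All filters listed in [8] satisfy the lower bound with $c_*=1$. For $r_\alpha(\lambda)=e^{-\lambda/\alpha}$, the problem in (ii) has $\Phi(\delta)=O(\delta\sqrt{\ln(1/\delta)})$. In that case no stopping rule makes (1.3) satisfy (1.6), however small $\eta$ is.

The factor $r^{-1/2}$ in (1.12) can be any number in $(q,1)$. Under Assumption 1.4 no smaller factor than $q$ is possible.

**Theorem 1.3.** *Let $0<q<1$, $\delta>0$, $X=Y=\ell^2$, $A=\frac12I$, $x_0=0$ and $y^\delta=y=0$. Consider a deterministic algorithm that accesses $F$ only through at most $N$ adaptively chosen evaluations. There is an affine $F$, satisfying (1.7) on all of $X$ with $1\le\|e_0\|\le(1-q^2)^{-1/2}$, for which the error of the algorithm is at least $q^N$.*

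Theorem 1.1 is proved in Section 2. Its main tool, Lemma 2.2, shows that the level selects a nearly best element, up to $\Phi(\delta)$, from an arbitrary subset of $B$. Section 3 treats variants, including methods that update the derivative. The examples behind Theorems 1.2 and 1.3 are constructed in Section 4.

We conclude the introduction with a comparison to earlier work. Frozen methods were studied in [12, 15] under a factorization $F'(x)=R_xA$, which is a different hypothesis and is not treated here. Condition (1.7) and the one-step estimate (2.3) below are taken from Kaltenbacher [13]. For the Tikhonov filter, she proves convergence of a frozen method with decreasing parameters and a priori stopping. Rates under range invariance, with a priori parameter choices, are given in [14]. Assumption 1.2 also occurs in the analysis of the discrepancy principle for unfrozen methods in [11]; see [9] for later results on that principle.

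The weighted residual in (1.5) belongs to the rules of Raus and Gfrerer [6] and was introduced for Gauss-Newton methods in [7]. Oracle inequalities for such rules in linear problems can be found in [10, 18]. Lepskii-type rules for unfrozen Newton methods are analyzed in [2, 3], the latter with an oracle inequality. Scanning the parameters from the smallest upwards is familiar from the balancing principle [17], and George [5] studies a frozen iteration that runs at a fixed parameter. Nondecreasing parameters were used for linear iterated Tikhonov regularization in [4]. The proof of Theorem 1.3 is the resisting-oracle argument of Nemirovsky and Yudin [16]. To our knowledge, the reversed iteration with one step per parameter, the selection by (1.9), and Theorems 1.1 and 1.2 are new.

## 2. Proof of the main result

Throughout this section (1.4) and Assumptions 1.1 and 1.4 are in force. We abbreviate
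$$G_k:=g_{\alpha_k}(A^*A)A^*,\qquad S_k:=r_{\alpha_k}(A^*A)=I-G_kA,\qquad W_k:=\alpha_k^{1/2}(\alpha_kI+AA^*)^{-1/2},$$
$$b_k:=\|S_ke_0\|,\qquad\sigma_k:=\delta/\sqrt{\alpha_k},\qquad\gamma:=c_0+\tau\big(1+\sqrt{1+c_1}\big).$$
The spectral theorem gives
$$\begin{gathered}\|S_k\|,\ \|G_kA\|,\ \|W_k\|\le1,\qquad\|W_kA\|\le\sqrt{\alpha_k},\\ \|G_k\|\le\frac{c_0}{\sqrt{\alpha_k}},\qquad\|G_kW_k^{-1}\|\le\frac{\sqrt{1+c_1}}{\sqrt{\alpha_k}}.\end{gathered} \tag{2.1}$$
The last bound, noted in [8, Remark 2.3], follows from $\lambda(\alpha+\lambda)g_\alpha(\lambda)^2\le c_1+1$.

For fixed $v$ and $w$, the numbers $\|S_kv\|$ and $\|W_kw\|$ are nonincreasing in $k$. Moreover, $\sigma_k\le\sigma_{k+1}\le\sqrt r\,\sigma_k$ and $\sigma_k\to\infty$. In particular, the tests (1.9), which read
$$\|W_k(F(x)-y^\delta)\|\le\tau\delta,\qquad\|S_k(x-x_0)\|\le\tau\sigma_k,$$
are both satisfied for every $k\ge\ell(x)$.

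One step with parameter $\alpha_k$ is given by the map
$$T_k(x):=x_0-G_k\big(F(x)-y^\delta-A(x-x_0)\big).$$
From the definition,
$$x-T_k(x)=S_k(x-x_0)+G_k(F(x)-y^\delta). \tag{2.2}$$
For $x\in B$, inserting (1.7) gives
$$T_k(x)-x^\dagger=S_ke_0+G_k(y^\delta-y)-G_kAh(x),$$
and hence
$$\|T_k(x)-x^\dagger\|\le b_k+c_0\sigma_k+q\|x-x^\dagger\|. \tag{2.3}$$

We first relate the level of an element to its error.

**Lemma 2.1.** *Every $x\in B$ has finite level, and the following hold.*

(a) *If $k\ge\ell(x)$, then $(1-q)\|x-x^\dagger\|\le b_k+\gamma\sigma_k$.*

(b) *If $k<\ell(x)$, then $\sigma_k<\frac{1+q}{\tau-1}\|x-x^\dagger\|+b_k$. For $x=x_0$ the term $b_k$ can be omitted.*

*Proof.* Suppose that the first test fails at $k$. By (1.2), (1.7) and (2.1),
$$\tau\delta<\|W_kA(x-x^\dagger+h(x))\|+\delta\le(1+q)\sqrt{\alpha_k}\,\|x-x^\dagger\|+\delta,$$
so $\sigma_k<\frac{1+q}{\tau-1}\|x-x^\dagger\|$. If the second test fails, which cannot happen for $x=x_0$, then
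$$\tau\sigma_k<\|S_k(x-x^\dagger)-S_ke_0\|\le\|x-x^\dagger\|+b_k.$$
In both cases the inequality in (b) holds. Since $b_k\le\|e_0\|$ and $\sigma_k\to\infty$, both tests are passed for large $k$.

Now let $k\ge\ell(x)$. Writing $G_k=(G_kW_k^{-1})W_k$ in (2.2), we obtain from (2.1)
$$\|x-T_k(x)\|\le\tau\sigma_k+\tau\sqrt{1+c_1}\,\sigma_k.$$
Adding (2.3) proves (a). □

**Lemma 2.2.** *Let $\mathcal C\subset B$ be nonempty, and let $\hat x\in\mathcal C$ have the smallest level in $\mathcal C$. Then*
$$(1-q)\|\hat x-x^\dagger\|\le C_1\Big(\inf_{x\in\mathcal C}\|x-x^\dagger\|+\Phi(\delta)\Big),\qquad C_1:=1+\gamma\sqrt r\,\frac{\tau+1}{\tau-1}.$$

*Proof.* Put $l:=\ell(\hat x)$, and fix $x\in\mathcal C$ and $k\ge0$. If $k\ge l$, Lemma 2.1(a) gives
$$(1-q)\|\hat x-x^\dagger\|\le\gamma(b_k+\sigma_k).$$
If $k<l$, then $k\le l-1<\ell(x)$. Lemma 2.1(b), applied to $x$ at the index $l-1$, yields
$$\sigma_l\le\sqrt r\,\sigma_{l-1}\le\sqrt r\Big(\frac2{\tau-1}\|x-x^\dagger\|+b_k\Big).$$
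Lemma 2.1(a), applied to $\hat x$ at the index $l$, then gives
$$(1-q)\|\hat x-x^\dagger\|\le b_l+\gamma\sigma_l\le(1+\gamma\sqrt r)\,b_k+\frac{2\gamma\sqrt r}{\tau-1}\|x-x^\dagger\|.$$
In either case the right-hand side is at most $C_1(\|x-x^\dagger\|+b_k+\sigma_k)$. Take the infimum over $x$ and $k$. □

It remains to show that the reversed iteration produces a good candidate. For later use we allow a general starting point. Put
$$\Phi_m:=\inf_{k\ge m}(b_k+\sigma_k),$$
so that $\Phi_0=\Phi(\delta)\le\Phi_m$.

**Lemma 2.3.** (a) *If $k<\ell(x_0)$, then $T_k(B)\subset B$.*

(b) *Assume (1.8). Let $z_0\in B$ and $\ell(z_0)\le n\le\ell(x_0)$, and set $z_j:=T_{n-j}(z_{j-1})$ for $1\le j\le n$. Then all $z_j$ lie in $B$, and*
$$\min_{0\le i\le j}\|z_i-x^\dagger\|\le\gamma\kappa\,\Phi_{n-j},\qquad0\le j\le n.$$

*Proof.* (a) By (2.3), Lemma 2.1(b) for $x_0$, and the lower bound on $\rho$, each $x\in B$ satisfies
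$$\|T_k(x)-x^\dagger\|\le\Big(1+c_0\frac{1+q}{\tau-1}\Big)\|e_0\|+q\rho\le\rho.$$

(b) The iterates stay in $B$ by (a). Let $\Sigma_k:=\sum_{i\ge0}q^i\sigma_{k+i}$. Then
$$\Sigma_k=\sigma_k+q\Sigma_{k+1},\qquad\frac{\sigma_k}{1-q}\le\Sigma_k\le\kappa\sigma_k,$$
and in particular $\kappa\ge1/(1-q)$. We claim that
$$\|z_{n-k}-x^\dagger\|\le\frac{b_k}{1-q}+\gamma\Sigma_k,\qquad k=n,n-1,\dots,0. \tag{2.4}$$
For $k=n$ this follows from Lemma 2.1(a). If it holds for $k+1$, then (2.3), $c_0\le\gamma$ and $b_{k+1}\le b_k$ give
$$\|z_{n-k}-x^\dagger\|\le b_k+\gamma\sigma_k+q\Big(\frac{b_{k+1}}{1-q}+\gamma\Sigma_{k+1}\Big)\le\frac{b_k}{1-q}+\gamma\Sigma_k.$$
This proves (2.4).

Consequently $\|z_{n-k}-x^\dagger\|\le\gamma\kappa(b_k+\sigma_k)$ for $n-j\le k\le n$. For $k>n$, Lemma 2.1(a) gives the same bound for $\|z_0-x^\dagger\|$. Taking the infimum over $k\ge n-j$ proves the assertion. □

The induction uses $b_{k+1}\le b_k$, which always holds. With decreasing parameters the corresponding step needs $b_k\le c_2b_{k+1}$, and this is where Assumption 1.2 enters in [8].

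*Proof of Theorem 1.1.* We have $x_0\in B$, because $\rho\ge\|e_0\|$. By Lemma 2.1, $n=\ell(x_0)$ is finite and
$$\sigma_k<\frac{1+q}{\tau-1}\|e_0\|\qquad(k<n). \tag{2.5}$$
This gives both bounds on $n$. By Lemma 2.3 the iterates are defined and lie in $B$. Lemma 2.2 with $\mathcal C=\{z_0,\dots,z_j\}$ and Lemma 2.3(b) yield
$$(1-q)\|\hat z_j-x^\dagger\|\le2C_1\gamma\kappa\,\Phi_{n-j}. \tag{2.6}$$
The case $j=n$ is (1.11).

For $k<m$ we have $b_m+\sigma_m\le b_k+\sigma_m$, and therefore $\Phi_m\le\Phi(\delta)+\sigma_m$. If $\alpha_k=\alpha_0r^{-k}$ and $1\le j\le n$, then (2.5) gives
$$\sigma_{n-j}=r^{-(j-1)/2}\sigma_{n-1}\le\frac{2\sqrt r}{\tau-1}\,r^{-j/2}\|e_0\|.$$
Together with (2.6) this proves (1.12) for $j\ge1$, and the case $j=0$ is trivial. Since $c_0\le\sqrt{c_1}$, the constant can be chosen to depend only on $c_1,r,\tau$. □

*Proof of Corollary 1.1.* In case (i), dominated convergence in the spectral integral gives $b_k\to0$. Hence $\limsup_{\delta\to0}\Phi(\delta)\le\inf_kb_k=0$.

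In case (ii), let $k$ be the first index with $\alpha_k\le\bar\alpha$. Then $\alpha_k\ge\bar\alpha/r$, and
$$\Phi(\delta)\le d\,\varphi(\alpha_k)\|\omega\|+\frac{\sqrt r\,\delta}{\sqrt{\bar\alpha}}\le(d+\sqrt r)\,\varphi(\bar\alpha)\|\omega\|.$$
Now apply (1.11) and (1.12). □

*Remark 2.1.* Let Assumption 1.3 hold, and set
$$\rho:=2\Big(1+\frac{c_0}{\tau-1}\Big)\|e_0\|,\qquad q:=\Big(2+\frac{c_0}{\tau-1}\Big)K_0\|e_0\|.$$
Take $e=x-x^\dagger$ with $\|e\|\le\rho$, and $w\in Y$. The derivative of $t\mapsto(F(x^\dagger+te)-tAe,w)$ on $[0,1]$ is bounded in modulus by $K_0(\|e_0\|+t\rho)\|e\|\|A^*w\|$. Hence
$$|(F(x)-y-Ae,w)|\le q\|e\|\|A^*w\|,$$
and the Riesz theorem provides $h(x)$ as in (1.7). If $q\le\min\{1/3,1/(2\sqrt r)\}$, then $\rho$ satisfies the bound in Assumption 1.4 and $\kappa\le2$. So (1.11) gives the estimate of Theorem A for the new method, with explicit $\eta_0$ and without Assumption 1.2.

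*Remark 2.2.* The level of a new iterate matters only if it is below the best level found so far, so one tests downwards from there. Each application of (1.9) either lowers the best level or ends the examination of an iterate. Once $n$ is known, the whole selection takes at most $2n$ such tests, and only the best iterate has to be stored.

**Example 2.1.** (a) The residual functions $e^{-\lambda/\alpha}$ of asymptotic regularization, and $(1-\lambda)^{[1/\alpha]+1}$ of the Landweber iteration with $\alpha_0\le1$, satisfy Assumption 1.1. With $\alpha_k=\alpha_0r^{-k}$ they violate Assumption 1.2. If $q\sqrt r<1$, Theorem 1.1 gives their oracle inequalities with $O(\ln(1/\delta))$ evaluations of $F$.

(b) Let $g_\alpha(\lambda)=1/\max\{\alpha,\lambda\}$, whose residual function is $(1-\lambda/\alpha)_+$. This filter violates Assumption 1.2 for every sequence (1.4). Theorem 1.1 applies to it, and Corollary 1.1(ii) holds with $d=1$ for every $\varphi$.

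Denote its oracle quantity by $\Phi_*$, and let $r_\alpha$ and $\Phi$ belong to any filter with Assumption 1.1. Given $k$, let $l\ge k$ be the first index with $\alpha_l\le\alpha_k/(2c_1)$. Since $r_{\alpha_k}\ge1/2$ for $\lambda\le\alpha_k/(2c_1)$, we have $(1-\lambda/\alpha_l)_+\le2r_{\alpha_k}(\lambda)$. Also $\alpha_l\ge\alpha_k/\max\{1,2c_1r\}$. Therefore
$$\Phi_*(\delta)\le\max\{2,\sqrt{2c_1r}\}\,\Phi(\delta).$$
If $e_0$ is an eigenvector of $A^*A$ with positive eigenvalue, then $\Phi_*(\delta)=O(\delta)$. In contrast, under the hypotheses of Theorem A we have $b_k\ge\frac34c_2^{-k}\|e_0\|>0$ for all $k$, and so $\Phi(\delta)/\delta\to\infty$.

## 3. Miscellaneous variants

### 3.1. A preliminary phase with decreasing parameters

The first parameter in (1.10) may be of order $\delta^2$, which is costly for iterative inner solvers. One can instead begin with (1.3). Let $n$ be the first index for which one of $x_0^\delta,\dots,x_n^\delta$ has level at most $n$, and call that element $z_0$. Then run (1.10) from $z_0$ and select $\hat z_n$ as before. No parameter smaller than $\alpha_n$ is used.

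**Theorem 3.1.** *Under the hypotheses of Theorem 1.1, this method is well defined and satisfies (1.11). Moreover, for every $k<n$,*
$$\frac{\delta}{\sqrt{\alpha_n}}\le\sqrt r\Big(\frac2{\tau-1}\|x_k^\delta-x^\dagger\|+\|r_{\alpha_k}(A^*A)e_0\|\Big).$$

*Proof.* Since $x_0^\delta=x_0$ is among the candidates, the first phase continues beyond an index $k$ only if $k<\ell(x_0)$. By Lemma 2.3(a) its iterates stay in $B$, and $\ell(z_0)\le n\le\ell(x_0)$. Lemmas 2.2 and 2.3(b) give (2.6), and hence (1.11). For $k<n$ we have $\ell(x_k^\delta)>n-1$, so the last assertion follows from Lemma 2.1(b) at the index $n-1$. □

### 3.2. Methods that update the derivative

Let $B$ be a ball as in Assumption 1.4. In place of (1.7), suppose that $F$ is Fréchet differentiable on $B$ with $\|F'(x)\|^2\le1/2$, and that for $x,z\in B$ and $0<\alpha\le\alpha_0$
$$F'(x)=F'(z)R(x,z),\qquad\|I-R(x,z)\|\le K_0\|x-z\|, \tag{3.1}$$
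$$\|r_\alpha(F'(x)^*F'(x))-r_\alpha(F'(z)^*F'(z))\|\le c_3K_0\|x-z\|. \tag{3.2}$$
These are Assumptions 5 and 7(a) of [11], where the second is verified for several classical filters. We replace $A$ by $F'(x)$ in (1.9), by $F'(z_{j-1})$ in (1.10), and by $F'(x^\dagger)$ in the definition of $\Phi$.

**Theorem 3.2.** *Let (1.4), Assumption 1.1, (1.8), (3.1) and (3.2) hold, and let $K_0(\rho/2+c_3\|e_0\|)\le q<1$. Then all conclusions of Theorem 1.1 hold for the modified method.*

*Proof.* For $x\in B$, form $G_k,S_k,W_k$ with $F'(x)$, and form $b_k$ with $F'(x^\dagger)$. The bounds (2.1), the identity (2.2) and the monotonicity of the tests are unchanged. Arguing as in Remark 2.1, we get from (3.1)
$$F(x)-y=F'(x)(x-x^\dagger+h),\qquad\|h\|\le\tfrac12K_0\rho\,\|x-x^\dagger\|.$$
From (3.2) we get $\|S_ke_0\|\le b_k+c_3K_0\|e_0\|\|x-x^\dagger\|$. These two estimates give (2.3), and with it Lemma 2.1(a).

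Failure of the first test has the same consequence as before. Failure of the second now gives $\tau\sigma_k<(1+q)\|x-x^\dagger\|+b_k$, which still implies Lemma 2.1(b). The remaining proofs use only (2.3), Lemma 2.1, and the stated properties of $b_k$ and $\sigma_k$. □

## 4. Examples showing sharpness

*Proof of Theorem 1.2(i).* Suppose that Assumption 1.2 holds on $[0,\beta_0]$. Redefine $r_\alpha(\lambda):=r_\alpha(\beta_0)$ for $\lambda>\beta_0$. This preserves Assumption 1.1 and changes neither the method nor $\Phi$, because $\|A\|^2\le\beta_0$. So Theorem A applies.

Suppose now that Assumption 1.2 fails on $[0,\beta_0]$. Given $\eta_0>0$, put $p:=\frac12\min\{\eta_0,1\}$. Let $\varepsilon>0$ be so small that
$$\varepsilon\le\min\Big\{\frac12,\frac1{2c_1}\Big\},\qquad(2+c_1)\varepsilon^{3/2}<(1+2c_1)^{-1/2}. \tag{4.1}$$
There are $m\ge0$ and $\lambda\in[0,\beta_0]$ such that $u:=r_{\alpha_m}(\lambda)$ and $v:=r_{\alpha_{m+1}}(\lambda)$ satisfy $v<\varepsilon^{3/2}u$. In particular $u>0$ and $v<1/2$. Put $\alpha:=\alpha_{m+1}$ and $\mu:=\varepsilon\alpha$. From $1/2<1-v\le c_1\lambda/\alpha$ we get $\alpha<2c_1\lambda$, and hence $\mu<\lambda\le\beta_0$.

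On $X=Y=\mathbb R^2$ consider
$$F(s,t):=\big(\sqrt\lambda\,s,\ \sqrt\mu\,(t+ps^2)\big),\qquad x_0=(0,0),\qquad x^\dagger=(1,0),\qquad y^\delta=y.$$
Then
$$A=\begin{pmatrix}\sqrt\lambda&0\\0&\sqrt\mu\end{pmatrix},\qquad R_x=\begin{pmatrix}1&0\\2ps&1\end{pmatrix},$$
so Assumption 1.3 holds with $K_0\|e_0\|=2p\le\eta_0$.

Write $x_k^\delta=(1-a_k,t_k)$. Then $a_0=1$, $t_0=0$, and (1.3) becomes
$$a_{k+1}=r_{\alpha_k}(\lambda),\qquad t_{k+1}=p\,\mu g_{\alpha_k}(\mu)\,a_k(2-a_k).$$
The residual is
$$F(x_k^\delta)-y=\Big(-\sqrt\lambda\,a_k,\ \sqrt\mu\,\big(t_k-pa_k(2-a_k)\big)\Big).$$
We have $a_k\ge a_{m+1}=u$ for $k\le m+1$, and $a_{m+2}=v$. Since $c_*\varepsilon/2\le\mu g_\alpha(\mu)\le c_1\varepsilon$,
$$\tfrac12c_*p\,\varepsilon u\le t_{m+2}\le c_1\varepsilon u. \tag{4.2}$$

Let $d_k$ denote the left-hand side of (1.5). For $k\le m+1$, the first component of the residual gives
$$d_k\ge\Big(\frac{\alpha\lambda}{\alpha+\lambda}\Big)^{1/2}u\ge\frac{\sqrt\alpha\,u}{\sqrt{1+2c_1}}.$$
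On the other hand, by (4.2),
$$d_{m+2}\le\sqrt\alpha\,v+\sqrt\mu\,(t_{m+2}+v)\le(2+c_1)\varepsilon^{3/2}\sqrt\alpha\,u.$$
Choose $\delta:=(2+c_1)\varepsilon^{3/2}\sqrt\alpha\,u/\tau$. By (4.1), the rule (1.5) stops exactly at $k_\delta=m+2$. Using the index $m+1$ in the definition of $\Phi$, we find
$$\Phi(\delta)\le v+\delta/\sqrt\alpha\le(3+c_1)\varepsilon^{3/2}u.$$
Therefore
$$\frac{\|x_{k_\delta}^\delta-x^\dagger\|}{\Phi(\delta)}\ge\frac{t_{m+2}}{\Phi(\delta)}\ge\frac{c_*p}{2(3+c_1)}\,\varepsilon^{-1/2}.$$
Since $\varepsilon$ can be arbitrarily small, no constant $C$ works in (1.6). □

In this example the rule stops too early, because the nonlinearity has moved the remaining error to a small singular value, where the residual hardly sees it. The second example shows a different defect, which no stopping rule can repair.

*Proof of Theorem 1.2(ii).* Put $p:=\eta/2$ and $X=Y=\mathbb R\times\ell^2$. Let $\{\phi_i\}_{i\ge0}$ be the standard basis of $\ell^2$, and define $L\phi_i:=\sqrt{\mu_i}\,\phi_i$ with $\mu_i:=\beta_0r^{-i}$. Consider
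$$F(s,t):=\big(\sqrt{\beta_0}\,(s-ps^2),\ Lt\big),\qquad x_0=(0,0),\qquad x^\dagger=(1,0).$$
Assumption 1.3 holds with $R_x=\operatorname{diag}(1-2ps,I)$ and $K_0\|e_0\|=\eta$. Moreover, $A^*Ae_0=\beta_0e_0$.

Given $0<\delta\le1$, choose $m\ge0$ with
$$(p/\sqrt r)^{m+1}<\delta\le(p/\sqrt r)^m,$$
and set $y^\delta:=y+(0,\delta\phi_m)$. With $x_k^\delta=(1-a_k,t_k)$, the iteration reads
$$a_{k+1}=r_{\alpha_k}(\beta_0)+\big(1-r_{\alpha_k}(\beta_0)\big)\,pa_k(2-a_k),\qquad t_{k+1}=\delta\sqrt{\mu_m}\,g_{\alpha_k}(\mu_m)\,\phi_m.$$
If $a_k\in[0,1]$, then $a_{k+1}$ is a convex combination of $1$ and a number in $[pa_k,1]$. By induction, $p^k\le a_k\le1$. So the error is at least $p^m$ for $k\le m$.

For $k>m$ we have $\alpha_{k-1}\le\alpha_m$, and hence
$$\|t_k\|\ge\frac{c_*\delta\sqrt{\mu_m}}{\alpha_m+\mu_m}=\frac{c_*\sqrt{\beta_0}}{\alpha_0+\beta_0}\,\delta r^{m/2}\ge\frac{c_*\sqrt{\beta_0}}{\alpha_0+\beta_0}\,\frac p{\sqrt r}\,p^m.$$
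Finally, $(p/\sqrt r)^\theta=p$, so that $p^m\ge\delta^\theta$. □

*Proof of Theorem 1.3.* By repeating points if necessary, we may assume that the algorithm evaluates $F$ at $w_1,\dots,w_N$ and returns $w_{N+1}$. We construct orthonormal vectors $\psi_0,\dots,\psi_N$ while it runs.

When $w_j$ has been produced, choose a unit vector $\psi_{j-1}$ orthogonal to $w_1,\dots,w_j$ and to $\psi_0,\dots,\psi_{j-2}$. If $j\le N$, give the algorithm the value
$$\frac12\Big(w_j-\psi_0-q\sum_{i=0}^{j-2}(w_j,\psi_i)\psi_{i+1}\Big).$$
At the end, define
$$Ux:=\sum_{i=0}^{N-1}(x,\psi_i)\psi_{i+1},\qquad F(x):=\tfrac12(x-\psi_0-qUx).$$
Since $(w_j,\psi_i)=0$ for $i\ge j-1$, the values given to the algorithm are exactly $F(w_j)$.

The solution of $F(x)=0$ is $x^\dagger=\sum_{i=0}^Nq^i\psi_i$, whose norm lies in $[1,(1-q^2)^{-1/2}]$. Condition (1.7) holds with $h(x)=-qU(x-x^\dagger)$, because $\|U\|\le1$. Finally,
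$$\|w_{N+1}-x^\dagger\|\ge|(w_{N+1}-x^\dagger,\psi_N)|=q^N.\qquad\square$$

*Remark 4.1.* For the filter of Example 2.1(b), we have $\Phi(\delta)=O(\delta)$ uniformly over the problems of Theorem 1.3. Letting $\delta\to0$ shows that no such algorithm has an error bound $C(\Phi(\delta)+\vartheta^N\|e_0\|)$ with $\vartheta<q$ and $C$ independent of $N$, $\delta$ and $F$.

With $\alpha_k=\alpha_0r^{-k}$, our method makes at most $2\ln(1/\delta)/\ln r+O(1)$ evaluations by (2.5). Its worst error on these problems is thus at least a constant times $\delta^{\ln(1/q)/\ln\sqrt r}$. Hence it satisfies no uniform oracle inequality when $q\sqrt r>1$. We do not treat the borderline case $q\sqrt r=1$. These lower bounds concern Assumption 1.4, and we make no such claim for the smaller class given by Assumption 1.3.

## References

1. A. B. Bakushinskii, *The problem of the convergence of the iteratively regularized Gauss-Newton method*, Comput. Math. Math. Phys. 32 (1992), 1353–1359.
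2. F. Bauer and T. Hohage, *A Lepskij-type stopping rule for regularized Newton methods*, Inverse Problems 21 (2005), 1975–1991.
3. F. Bauer, T. Hohage and A. Munk, *Iteratively regularized Gauss-Newton method for nonlinear inverse problems with random noise*, SIAM J. Numer. Anal. 47 (2009), 1827–1846.
4. M. Donatelli, *On nondecreasing sequences of regularization parameters for nonstationary iterated Tikhonov*, Numer. Algorithms 60 (2012), 651–668.
5. S. George, *On convergence of regularized modified Newton's method for nonlinear ill-posed problems*, J. Inverse Ill-Posed Probl. 18 (2010), 133–146.
6. H. Gfrerer, *An a posteriori parameter choice for ordinary and iterated Tikhonov regularization of ill-posed problems leading to optimal convergence rates*, Math. Comp. 49 (1987), 507–522.
7. Q. Jin, *On the iteratively regularized Gauss-Newton method for solving nonlinear ill-posed problems*, Math. Comp. 69 (2000), 1603–1623.
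8. Q. Jin, *On a class of frozen regularized Gauss-Newton methods for nonlinear inverse problems*, Math. Comp. 79 (2010), 2191–2211.
9. Q. Jin, *Further convergence results on the general iteratively regularized Gauss-Newton methods under the discrepancy principle*, Math. Comp. 82 (2013), 1647–1665.
10. Q. Jin and P. Mathé, *Oracle inequality for a statistical Raus-Gfrerer type rule*, arXiv:1206.3101.
11. Q. Jin and U. Tautenhahn, *On the discrepancy principle for some Newton type methods for solving nonlinear inverse problems*, Numer. Math. 111 (2009), 509–558.
12. B. Kaltenbacher, *A posteriori parameter choice strategies for some Newton type methods for the regularization of nonlinear ill-posed problems*, Numer. Math. 79 (1998), 501–528.
13. B. Kaltenbacher, *Convergence guarantees for coefficient reconstruction in PDEs from boundary measurements by variational and Newton type methods via range invariance*, arXiv:2209.12596.
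14. B. Kaltenbacher, *Convergence rates under a range invariance condition with application to electrical impedance tomography*, arXiv:2403.18704.
15. P. Mahale and M. T. Nair, *A simplified generalized Gauss-Newton method for nonlinear ill-posed problems*, Math. Comp. 78 (2009), 171–184.
16. A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.
17. S. Pereverzev and E. Schock, *On the adaptive selection of the parameter in regularization of ill-posed problems*, SIAM J. Numer. Anal. 43 (2005), 2060–2076.
18. T. Raus and U. Hämarik, *On the quasioptimal regularization parameter choices for solving ill-posed problems*, J. Inverse Ill-Posed Probl. 15 (2007), 419–439.
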